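\documentclass[a4paper,10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbf{R}}

\title{A short convergence proof for proximal methods in composite minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the global convergence theorem of Tran Dinh and Diehl for two proximal schemes in composite minimization. Sufficient decrease, monotonicity of the step length and criticality of limit points are obtained by three substitutions in one scalar inequality. That inequality needs only convexity and the triangle inequality, so the theorem holds in every norm with the same constants. An example shows that the assertion that the limit points form a connected set must be restricted to bounded sequences. A brief derivation of the accelerated rate is added.

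\vskip 0.1cm
\noindent\textbf{Keywords: }{Prox-linear method $\cdot$ composite function $\cdot$ global convergence $\cdot$ limit points.}
\end{abstract}

\section{Introduction}\label{sec:intro}
Our subject is the optimization problem
\begin{equation}\label{eq:P}
\min\left\{f(x):= g(x) + \phi(F(x)) ~|~ x\in\Omega \right\}, \tag{P}
\end{equation}
in which $\Omega\subseteq\R^n$ is nonempty, closed and convex, $\phi:\R^m\to\R$ is convex, and the continuous mapping $F:\R^n\to\R^m$ is of class $C^1$ on an open set $\mathcal{F}$. The function $g$ is either smooth or convex. Regularized data fitting and exact penalty formulations of nonlinear programs are typical instances.

Methods that linearize $F$ and keep $\phi$ have been studied by many authors (see, e.g., \cite{BF,CGT,LW,Nes07}). Building on Nesterov's schemes \cite{Nes07,Nes13}, Tran Dinh and Diehl \cite{TD} proposed two such methods for \eqref{eq:P}, with an adaptive regularization parameter. Their main result, \cite[Theorem 3.1]{TD}, bounds the sum of the squared steps and describes the limit points. Its proof differentiates the optimal value of the subproblem with respect to the parameter, only indicates the passage to the limit, and quotes a theorem of Ostrowski \cite{Ost}.

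The shortest complete proof that we can assemble from the literature uses three separate arguments before reaching Ostrowski's theorem. First, sufficient decrease follows from strong convexity of the subproblem, as in Drusvyatskiy and Paquette \cite[Proposition 3.3]{DP}. Second, a monotonicity lemma compares the steps for two parameters (see \cite[Lemma 2.2]{TD}, or \cite[Theorem 10.9]{Beck} for the proximal gradient method). Third, one shows that limit points are critical. Drusvyatskiy, Ioffe and Lewis \cite[Corollary 3.3]{DIL} do this with a two-sided model error bound and Ekeland's principle. Razaviyayn, Hong and Luo \cite[Theorem 1]{RHL}, working with a fixed global majorant, argue more directly: they pass to the limit in function values, and then use directional derivatives to return from the majorant to $f$.

These arguments are individually short, and our aim is to replace all three by one. If the step from $x$ with parameter $\rho$ has length $r$, then it remains optimal when the penalty $\frac{\rho}{2}\norm{y-x}^2$ is replaced by $\rho r\norm{y-x}$. Taking $y=x$ gives the decrease, and taking for $y$ the step with another parameter gives the monotonicity. Keeping $y$ fixed along the iteration gives criticality, because the new penalty vanishes in the limit. Strong convexity, uniqueness of the step, Taylor estimates and the inner product all drop out of the proof. It therefore applies unchanged to the $l_1$- and $l_\infty$-norms, for which the strong convexity argument is not available.

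In the Euclidean case our inequality is the usual optimality condition weakened by the Cauchy--Schwarz inequality, and it is related to the trust-region criticality measure used in \cite{CGT}. What we contribute is the observation that this weak form has a direct proof and suffices. The limit passage in function values follows \cite{RHL}. The final topological step is the classical crossing argument of \cite{Ost} (see also \cite{MS}), which we write out in full.

We fix any norm $\norm{\cdot}$ on $\R^n$ and work under the following hypothesis.
\begin{assumption}\label{as:g}
Either (i) $g:\R^n\to\R$ is continuously differentiable, or (ii) $g$ is proper, lower semicontinuous and convex.
\end{assumption}
In particular, $f$ is lower semicontinuous. For $x\in\mathcal{F}$, the two models of \cite{TD} are
\begin{equation}\label{eq:model}
\psi(y;x) := \phi\big(F(x)+F'(x)(y-x)\big) +
\begin{cases}
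g(x)+\nabla g(x)^T(y-x) &\text{in case (i)},\\
g(y) &\text{in case (ii)}.
\end{cases}
\end{equation}
They can be treated together. In both cases $\psi(\cdot;x)$ is convex, $\psi(x;x)=f(x)$, and $\psi(y;\cdot)$ is continuous on $\mathcal{F}$ for each $y\in\mathrm{dom}\,g$.

The set $S^{*}$ of \textit{critical points} consists of those $x\in\Omega\cap\mathcal{F}\cap\mathrm{dom}\,g$ for which
\begin{equation}\label{eq:crit}
0\in\partial g(x)+F'(x)^T\partial\phi(F(x))+N_{\Omega}(x).
\end{equation}
Here $N_{\Omega}$ is the outward normal cone, and $\partial g=\{\nabla g\}$ in case (i). Recall that the subdifferential of a sum of proper convex functions is the sum of their subdifferentials if all but one are finite everywhere, and that the chain rule holds for a finite convex function of an affine mapping \cite[Theorems 23.8 and 23.9]{Roc}. Thus \eqref{eq:crit} says exactly that $x$ minimizes its own model:
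\begin{equation}\label{eq:crit2}
f(x)\leq\psi(y;x),\quad\forall y\in\Omega.
\end{equation}
(If $g$ takes the value $+\infty$, then $\partial g+N_{\Omega}$ is understood as the subdifferential of $g$ plus the indicator function of $\Omega$. Such calculus rules are a standing assumption in \cite{TD}.)

Section \ref{sec:step} proves the scalar inequality, and Section \ref{sec:alg} deduces the theorem. The remaining two sections are not used in that proof. Section \ref{sec:unbounded} contains the example on connectedness, and Section \ref{sec:acc} treats the accelerated scheme.

\section{Proximal step and its properties}\label{sec:step}
For $x\in\Omega\cap\mathcal{F}\cap\mathrm{dom}\,g$ and $\rho>0$, consider the subproblem
\begin{equation}\label{eq:sub}
f_{\rho}(x) := \min\left\{\psi(y;x)+\frac{\rho}{2}\norm{y-x}^2 ~|~ y\in\Omega\right\}.
\end{equation}
Its objective is lower semicontinuous and coercive, so the minimum is attained. Let $V_{\rho}(x)$ be any minimizer and put $r_{\rho}(x):=\norm{V_{\rho}(x)-x}$.

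\begin{lemma}\label{le:key}
With $V:=V_{\rho}(x)$ and $r:=r_{\rho}(x)$, we have
\begin{equation}\label{eq:key}
\psi(V;x)+\rho r^2\leq\psi(y;x)+\rho r\norm{y-x},\quad\forall y\in\Omega.
\end{equation}
Consequently, $r_{\sigma}(x)\leq r_{\rho}(x)$ whenever $\sigma\geq\rho$.
\end{lemma}

\begin{proof}
Let $s:=\norm{y-x}$ and $t\in(0,1)$. The point $(1-t)V+ty\in\Omega$ lies within distance $r+t(s-r)$ of $x$. Minimality of $V$ and convexity give
\begin{equation*}
\psi(V;x)+\frac{\rho}{2}r^2\leq(1-t)\psi(V;x)+t\psi(y;x)+\frac{\rho}{2}\big(r+t(s-r)\big)^2.
\end{equation*}
Subtracting the left side, dividing by $t$ and letting $t\downarrow0$, we obtain \eqref{eq:key}.

Now take $y=V_{\sigma}(x)$, so that $s=r_{\sigma}(x)$, and add to \eqref{eq:key} the same inequality with the two steps exchanged. The values of $\psi$ cancel, leaving $(s-r)(\sigma s-\rho r)\leq0$. If $s>r$, both factors would be positive. Hence $s\leq r$.
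\end{proof}

The case $\sigma=\rho$ shows that $r_{\rho}(x)$ does not depend on the minimizer chosen.

\section{Algorithm scheme and its global convergence}\label{sec:alg}
The method of \cite{TD} depends on two constants $0<L_0\leq L$. There, $L=L_g+L_{\phi}L_F$ in case (i) and $L=L_{\phi}L_F$ in case (ii), where $L_g$, $L_{\phi}$ and $L_F$ are Lipschitz constants of $\nabla g$, of $\phi$, and of $F'$ on $\mathcal{F}$. This choice ensures that Step 1 below can be carried out (Remark \ref{re:step1}). The convergence proof works for any $L$.

\vskip 0.2cm
\noindent\rule{\textwidth}{1.0pt}\\
\textsc{Algorithm 1}\\[-0.2cm]
\rule{\textwidth}{0.5pt}\\
\textbf{Initialization:} Take $x^0\in\Omega\cap\mathrm{dom}\,g$.\\
\textbf{Iteration $k=0,1,\dots$:}
\begin{itemize}
\item[]\textit{Step 1}: Select $\rho_k\in[L_0,2L]$ that passes the test $f(V_{\rho_k}(x^k))\leq f_{\rho_k}(x^k)$.
\item[]\textit{Step 2}: Put $x^{k+1}:=V_{\rho_k}(x^k)$.
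\end{itemize}
\vskip -0.3cm
\noindent\rule{\textwidth}{1.0pt}
\vskip 0.2cm

As in \cite{TD}, the optimal value must be finite and $F$ must be smooth around the initial level set.
\begin{assumption}\label{as:level}
We have $f^{*}:=\inf_{\Omega}f>-\infty$ and $\mathcal{L}:=\{x\in\Omega~|~f(x)\leq f(x^0)\}\subseteq\mathcal{F}$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:g} and \ref{as:level} hold. Let $\{x^k\}$ be generated by Algorithm 1 with either model, and let $Q^{*}$ be its set of limit points.
\begin{itemize}
\item[a)] For every $k\geq0$,
\begin{equation}\label{eq:sum}
f(x^k)-f^{*}\geq\frac{L_0}{2}\sum_{i=k}^{\infty}r_{\rho_i}(x^i)^2\geq\frac{L_0}{2}\sum_{i=k}^{\infty}r_{2L}(x^i)^2.
\end{equation}
In particular, $\norm{x^{k+1}-x^k}\to0$.
\item[b)] Every limit point is critical, i.e.\ $Q^{*}\subseteq S^{*}$.
\item[c)] If $\{x^k\}$ is bounded, then $Q^{*}$ is nonempty and connected. If $Q^{*}$ is nonempty and finite, then $\{x^k\}$ converges to a point of $S^{*}$.
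\end{itemize}
\end{theorem}

\begin{proof}
Write $r_k:=\norm{x^{k+1}-x^k}$. The test at Step 1 reads $f(x^{k+1})\leq\psi(x^{k+1};x^k)+\frac{\rho_k}{2}r_k^2$, so \eqref{eq:key} gives
\begin{equation}\label{eq:master}
f(x^{k+1})+\frac{\rho_k}{2}r_k^2\leq\psi(y;x^k)+\rho_kr_k\norm{y-x^k},\quad\forall y\in\Omega.
\end{equation}

a) For $y=x^k$ the right side is $f(x^k)$. Thus the values $f(x^k)$ are nonincreasing, the iterates stay in $\mathcal{L}$, and summation gives the first inequality in \eqref{eq:sum}. The second follows from $\rho_i\leq2L$ and Lemma \ref{le:key}.

b) Let $x^{*}\in Q^{*}$. By lower semicontinuity and monotonicity, $f(x^{*})\leq f(x^{k+1})$ for all $k$; in particular, $x^{*}\in\mathcal{L}\subseteq\mathcal{F}$. Fix $y\in\Omega\cap\mathrm{dom}\,g$ and let $x^k\to x^{*}$ along a subsequence in \eqref{eq:master}. Since $\rho_kr_k\to0$, we get $f(x^{*})\leq\psi(y;x^{*})$, which is \eqref{eq:crit2}.

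c) Let $A\subseteq Q^{*}$ be nonempty and compact, with $Q^{*}\setminus A$ closed. Put $\delta:=\mathrm{dist}(\cdot,A)$ and choose $\varepsilon>0$ such that $\delta>\varepsilon$ on $Q^{*}\setminus A$. If $\delta(x^k)<\varepsilon\leq\delta(x^{k+1})$ held infinitely often, then, as $r_k\to0$, these $x^k$ would have a limit point with $\delta=\varepsilon$, which is impossible. Since $\delta(x^k)<\varepsilon$ holds infinitely often, it therefore holds for all large $k$. Hence the sequence is bounded and $Q^{*}=A$.

For a bounded sequence, this shows that the nonempty compact set $Q^{*}$ cannot be split into two nonempty closed sets. If $Q^{*}$ is finite and contains $x^{*}$, take $A=\{x^{*}\}$. The sequence is then bounded with the single limit point $x^{*}$, so it converges to $x^{*}\in S^{*}$.
\end{proof}

With the Euclidean norm, cases (i) and (ii) of \eqref{eq:sum} are the two estimates of \cite[Theorem 3.1]{TD}. That theorem asserts criticality and convergence for bounded sequences, which b) and c) cover. Its connectedness assertion is printed before boundedness is introduced. Section \ref{sec:unbounded} shows that this assertion is false without boundedness, so the hypothesis in c) cannot be dropped.

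\begin{remark}\label{re:step1}
For completeness, we check that under the Lipschitz conditions every $\rho\geq L$ passes the test at every $x\in\mathcal{L}$. Integration along a segment $[x,y]\subseteq\mathcal{F}$ with $y\in\mathrm{dom}\,g$ gives
\begin{equation}\label{eq:taylor}
|f(y)-\psi(y;x)|\leq\frac{L}{2}\norm{y-x}^2.
\end{equation}
So it suffices to show that $x_t:=x+t(V_{\rho}(x)-x)$ lies in $\mathcal{F}$ for $t\in[0,1]$. Otherwise, let $T>0$ be the first parameter with $x_T\notin\mathcal{F}$. For $t<T$, the bound \eqref{eq:taylor}, convexity, and \eqref{eq:key} with $y=x$ yield
\begin{equation*}
f(x_t)\leq f(x)-\Big(t\rho-\frac{L}{2}t^2\Big)r_{\rho}(x)^2\leq f(x).
\end{equation*}
Since $\mathcal{L}$ is closed, $x_T\in\mathcal{L}\subseteq\mathcal{F}$, a contradiction.
\end{remark}

\section{Limit points in the unbounded case}\label{sec:unbounded}
From now on the norm is Euclidean. We show that connectedness can fail even for gradient descent. The example is an unbounded relative of the known spiralling trajectories (see \cite{BL} and its references). We prescribe the iterates first and extend the function afterwards, a device also used in \cite{Du,Tao}.

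We need Whitney's extension theorem in the following form \cite[Chapter VI, Theorem 4]{Ste}. Let $E\subseteq\R^n$ be closed, and let $c:E\to\R$ and $p:E\to\R^n$ be bounded. Suppose that, for some $M$ and all $x,y\in E$,
\begin{equation}\label{eq:whitney}
|c(y)-c(x)-p(x)^T(y-x)|\leq M\norm{y-x}^2,\qquad\norm{p(y)-p(x)}\leq M\norm{y-x}.
\end{equation}
Then there is a bounded function $h:\R^n\to\R$ with Lipschitz continuous gradient such that $h=c$ and $\nabla h=p$ on $E$.

\begin{theorem}\label{thm:example}
For each of the two models, there is an instance of \eqref{eq:P} with $\Omega=\mathcal{F}=\R^3$ that has an optimal solution, satisfies the Lipschitz conditions of Section \ref{sec:alg}, and admits a run of Algorithm 1 for which $Q^{*}$ consists of two parallel lines.
\end{theorem}

\begin{proof}
Let $\gamma:[0,\infty)\to\R^2$ be the unit-speed polygonal path that visits, for $l=1,2,\dots$ in turn, the vertices
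\begin{equation*}
(1,-l),\quad(1,l),\quad(-1,l),\quad(-1,-l-1).
\end{equation*}
Its edges have length at least $2$ and consecutive edges are perpendicular. Hence $\norm{\gamma(s)-\gamma(t)}\geq|s-t|/\sqrt2$ when $|s-t|\leq1$. For $k\geq1$, put
\begin{equation*}
z^k:=\big(k^{-1/2},\gamma(\ln k)\big),\qquad c_k:=\frac{2}{k},\qquad p^k:=z^k-z^{k+1}.
\end{equation*}
The horizontal edges escape to infinity and $\ln(k+1)-\ln k\to0$, so the set of limit points of $\{z^k\}$ is $Q:=\{0\}\times\{-1,1\}\times\R$. Moreover,
\begin{equation}\label{eq:accept}
\frac12\norm{p^k}^2\leq\frac{1}{k^2}\leq c_k-c_{k+1}.
\end{equation}

Let $j>k$ and $D:=\norm{z^j-z^k}$. If $j\geq2k$, the first coordinate gives $D^2\geq(1-2^{-1/2})^2/k\geq1/(12k)$. If $j<2k$, the other two give
\begin{equation*}
D^2\geq\frac12\ln^2\frac{j}{k}\geq\frac{(j-k)^2}{2j^2}\geq\frac{j-k}{4jk}.
\end{equation*}
In either case $D^2\geq\frac{1}{12}\big(\frac1k-\frac1j\big)\geq\frac{1}{24k^2}$. It follows that
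\begin{equation*}
|c_j-c_k|\leq24D^2,\qquad\max\{\norm{p^j},\norm{p^k}\}\leq\frac2k\leq10D.
\end{equation*}
Thus the data $c(z^k):=c_k$ and $p(z^k):=p^k$ satisfy \eqref{eq:whitney} with $M=34$. Setting $c=0$ and $p=0$ on $Q$ and taking limits, we obtain \eqref{eq:whitney} on the closed set $E:=\{z^k\}_{k\geq1}\cup Q$. Let $h$ be the extension. After subtracting a sufficiently tall smooth bump with compact support outside $E$, we may assume that $h$ attains its infimum.

Take $m=1$ and $\phi(u)=u$, with $(g,F)=(h,0)$ in case (i) and $(g,F)=(0,h)$ in case (ii). Choose the Lipschitz constants so that $L\geq1$. In both cases $f=h$ and $\psi(y;x)=h(x)+\nabla h(x)^T(y-x)$. Therefore $V_1(z^k)=z^{k+1}$ and, by \eqref{eq:accept},
\begin{equation*}
f_1(z^k)=c_k-\frac12\norm{p^k}^2\geq f(z^{k+1}).
\end{equation*}
So $x^k:=z^{k+1}$ is a run of Algorithm 1 with $\rho_k=L_0=1$, and $Q^{*}=Q$.
\end{proof}

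\section{Accelerated rate in the strongly convex case}\label{sec:acc}
We close with a short derivation of the rate in \cite[Theorem 5.1]{TD}. The argument is Nesterov's method of estimate functions \cite{Nes05,Nes13}. The only change is to write the affine minorant of \cite{TD} as a difference of two squares, which removes most of the computation.

\begin{assumption}\label{as:strong}
The function $\phi$ is $L_{\phi}$-Lipschitz on $\R^m$, the Jacobian $F'$ is $L_F$-Lipschitz on $\mathcal{F}\supseteq\Omega$, and $g:\R^n\to\R$ is strongly convex with parameter at least $L:=L_{\phi}L_F>0$.
\end{assumption}

Algorithm 2 of \cite{TD} uses model (ii). It starts from $x^0\in\Omega$ and $\varphi_0(z):=\frac12\norm{z-x^0}^2$, and computes
\begin{equation}\label{eq:acc}
\begin{aligned}
&v^k:=\arg\min_{z\in\Omega}\varphi_k(z),\qquad y^k:=\frac{kx^k+2v^k}{k+2},\qquad x^{k+1}:=V_L(y^k),\\
&\ell_k(z):=f(x^{k+1})+L\norm{z-x^{k+1}}^2-L\norm{z-y^k}^2,\qquad\varphi_{k+1}:=\varphi_k+\frac{k+1}{4L}\,\ell_k.
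\end{aligned}
\end{equation}
Each $\ell_k$ is affine, so each $\varphi_k$ is strongly convex with parameter $1$.

\begin{theorem}\label{thm:acc}
Under Assumption \ref{as:strong}, the scheme \eqref{eq:acc} satisfies
\begin{equation*}
f(x^k)-f(z)\leq\frac{4L\norm{x^0-z}^2}{k(k+1)},\quad\forall z\in\Omega,~k\geq1.
\end{equation*}
\end{theorem}

\begin{proof}
The function $q:=\psi(\cdot;y^k)+\frac{L}{2}\norm{\cdot-y^k}^2$ is strongly convex with parameter $2L$, and $x^{k+1}$ minimizes it on $\Omega$. Using \eqref{eq:taylor} twice, we get for $z\in\Omega$
\begin{equation*}
f(z)+L\norm{z-y^k}^2\geq q(z)\geq f(x^{k+1})+L\norm{z-x^{k+1}}^2.
\end{equation*}
Thus $\ell_k\leq f$ on $\Omega$, and so $\varphi_k\leq a_kf+\varphi_0$ on $\Omega$, where $a_k:=k(k+1)/(8L)$.

It remains to show that $a_kf(x^k)\leq\varphi_k$ on $\Omega$. This is clear for $k=0$; assume it for some $k$. Given $z\in\Omega$, put $w:=(kx^k+2z)/(k+2)$. Then
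\begin{equation*}
\frac12\norm{z-v^k}^2=\frac{(k+2)^2}{8}\norm{w-y^k}^2\geq a_{k+1}L\norm{w-y^k}^2.
\end{equation*}
Since $\varphi_k(v^k)\geq a_kf(x^k)\geq a_k\ell_k(x^k)$ and $\ell_k$ is affine,
\begin{align*}
\varphi_{k+1}(z)&\geq a_k\ell_k(x^k)+\frac12\norm{z-v^k}^2+(a_{k+1}-a_k)\ell_k(z)\\
&\geq a_{k+1}\left[\ell_k(w)+L\norm{w-y^k}^2\right]\geq a_{k+1}f(x^{k+1}).
\end{align*}
This completes the induction.
\end{proof}

\end{document}
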